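\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ua}{\underline\alpha}

\title{\bfseries Sharp Minimax Exponents for State-Matched and Weighted Conformal Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-matched conformal prediction selects past scores by their states and reports an empirical quantile. Its premise is that similar states share the target score quantile, though not necessarily the rest of the score distribution. We determine, up to logarithmic factors, the best time-averaged conditional coverage error that selecting or weighting scores can achieve under this premise. Scores are bounded and have bounded conditional densities, the quantile given the past is a H\"older function of a bounded state, and weights may depend on states and times but not otherwise on scores. For a scalar state, a Lipschitz quantile and no lower bound on the density, the minimax error over $T$ targets is $T^{-1/5}$ for matching that ignores time order within its window, $T^{-1/4}$ for arbitrary unweighted reference sets, and $T^{-(2-\sqrt3)}$ for arbitrary nonnegative weights. A rule that uses error feedback attains $T^{-1/3}$. We compute these four exponents for every dimension and every H\"older exponent at most one, and they are always distinct. When the score distribution grows at rate at least $c_q$ around the quantile, we find the sharp power of $c_q$ for each class; for fixed $c_q>0$ the exponents of $T$ coincide. The optimal sets and weights supplement the nearest states with a ladder of neighborhoods, each sampled at many time scales. The upper bounds need no mixing, stationarity or recurrence condition, and the lower bounds hold for independent observations.
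\end{abstract}

\section{Introduction}

Conformal prediction turns an empirical quantile of past scores into a prediction interval \citep{vovk}. For data that are not exchangeable, a common remedy is to change how much each past score counts. Weights may reflect recency \citep{barber}, covariate similarity \citep{hore}, or similarity between observed or learned summaries of the recent history \citep{auer,lee,neglia,heurich}. The underlying estimator, a quantile under probability weights, goes back to \citet{stone77}.

\citet{han} formulate this remedy as a state-matching problem. Their method, SMSCP, keeps the past times whose states are nearest to the current state and applies the ordinary unweighted conformal order statistic. Their relevance assumption is unusually weak, since nearby states need only have nearby \emph{target quantiles}. They bound the cutoff error using two more conditions: a uniform concentration property of the dependent sequence, and a lower bound $c_q$ on the rate at which the score distribution crosses the target level. It remains open whether the nearest states form the best reference set, whether anything is lost by refusing weights, and what the two additional conditions are needed for.

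These questions are delicate because the coverage error of a cutoff depends on the density of the \emph{target} score, while the stability of an empirical quantile depends on the densities of the \emph{reference} scores. A common quantile does not connect the two. Existing minimax theory for sequential calibration controls the change in the whole score distribution. For example, \citet{liang} obtain optimal cumulative training-conditional coverage error for independent data with few change points or small distributional variation, and \citet{halk} studies the window length under local stationarity. Here the shape of the distribution may change at every step.

We solve the state-matching problem in the minimax sense, up to logarithmic factors, for the time average of the coverage error given the full past. We assume bounded scores with bounded densities and a state in $[0,1)^d$ that determines the quantile through a $\gamma$-H\"older function, $\gamma\le1$. Write $p=d/\gamma$. There are three contributions.
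\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item We find the minimax error, jointly in $T$ and $c_q\ge0$, for three classes of rules that choose their weights without looking at scores: symmetric matching within a window, unweighted reference sets, and nonnegative weights. At $c_q=0$ the rate for weights is $T^{-\theta}$, where
\[
\theta=\frac{2}{p+3+\sqrt{p^2+2p+9}} .
\]
\item We show that at $c_q=0$ the classes are polynomially separated in every dimension. Nearest-state matching is worse than the best reference set, the best reference set is worse than the best weights, and the best weights miss the rate $T^{-1/(p+2)}$ that error feedback achieves.
\item We construct optimal rules. They need no concentration, mixing or recurrence assumption, and the states may depend arbitrarily on past scores.
\end{enumerate}
The last separation resembles the failure of linear smoothers on spatially inhomogeneous function classes \citep{donoho}. The mechanism here is different, since it occurs on an ordinary H\"older class with uniformly distributed states.

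\section{Method}

\subsection{Problem setup}

Fix $\alpha\in(0,1)$, and put $\tau=1-\alpha$ and $\ua=\min\{\alpha,\tau\}$. Let $(\mathcal F_t)$ be a filtration. For $t=1,\dots,T$, the state $Z_t\in[0,1)^d$ is $\mathcal F_{t-1}$-measurable and the score $R_t\in[0,1]$ is $\mathcal F_t$-measurable. A typical score is a scaled absolute prediction error. Let $F_t(x)=\Pr(R_t\le x\mid\mathcal F_{t-1})$.

A rule chooses a cutoff $\hat q_t$ before seeing $R_t$, possibly using a random seed independent of the process. Its coverage given the past and the seed is $F_t(\hat q_t)$. We measure it by
\begin{equation}\label{eq:risk}
\mathcal E_T=\E\,\frac1T\sum_{t=1}^T\bigl|F_t(\hat q_t)-\tau\bigr| .
\end{equation}
As in the theory of \citet{han}, the state is treated abstractly.

\subsection{Three classes of calibration rules}

A \emph{weighted rule} (class $\wt$) chooses, from $Z_1,\dots,Z_t$ and the seed, a probability vector $(\pi_{ts})_{s<t}$ and a level $\tau_t\in\mathbb R$. It reports
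\[
\hat q_t=\min\Bigl\{x\in[0,1]:\sum_{s<t}\pi_{ts}\one\{R_s\le x\}\ge\tau_t\Bigr\},
\]
with $\hat q_t=1$ if there is no such $x$ or if $t=1$. The free level accommodates the usual conformal corrections. Recency weights, state kernels and their products belong to this class.

A \emph{set rule} (class $\set$) is a weighted rule whose weights are uniform on a reference set. For a set of size $k$, the level $\tau(k+1)/k$ gives the ordinary conformal order statistic. An empty set is understood to give the cutoff $1$.

A \emph{symmetric rule} (class $\sym$) is a weighted rule with a fixed window length $n$ whose weights are supported on the last $\min\{n,t-1\}$ times, called the pool. Permuting the states in the pool must permute the weights in the same way, for Lebesgue-almost every configuration of states. SMSCP with a fixed window and retained fraction is both a symmetric rule and a set rule.

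\subsection{Ladder matching}\label{sec:ladder}

Our rules use the constants $L,\gamma,c_q$ of the assumptions in Section~\ref{sec:theory}. The \emph{width} of a dyadic cube of side $r\le1$ is $Lr^\gamma$. The \emph{$w$-cubes} are the largest dyadic cubes of width at most $w$; they partition $[0,1)^d$. Time $s$ is a \emph{visit} to a cube if the cube contains $Z_s$.

A \emph{ladder} is a sequence $u_0\ge u_1\ge\dots\ge u_J=1$ with $J\ge1$. Given an accuracy $\epsilon\in(0,1]$, put $w_j=\epsilon u_j$ and, for $1\le j\le J$,
\[
\lambda_j=\prod_{i=1}^{j-1}u_i,\qquad
n_j=\begin{cases}\lambda_j^2&\text{for the weighted rule},\\ \lambda_j\lambda_J&\text{for the set rule},\end{cases}
\qquad m_j=\lceil n_j/\epsilon^2\rceil .
\]
For $t\le m_J$ report the cutoff $1$. For $t>m_J$, form unnormalized weights $\omega_{ts}$ by adding the following components.

\emph{Core.} Take the smallest dyadic cube that contains the $\epsilon$-cube of $Z_t$ and has at least $m_J$ earlier visits. Spread total weight $\lambda_J$ evenly over its last $m_J$ visits.

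\emph{Rung $j$, for $1\le j\le J$.} Cut the earlier visits to the $w_j$-cube of $Z_t$, starting from the oldest, into groups of $m_j$, and discard the incomplete group. Write the number of groups as $2^{i_1}+2^{i_2}+\cdots$ with $i_1>i_2>\cdots$. The oldest $2^{i_1}$ groups form one \emph{block}, the next $2^{i_2}$ form another, and so on. Spread total weight $\lambda_j$ evenly over each block. Such geometric coverings of time are standard in online learning \citep{daniely}.

The \emph{weighted ladder rule} normalizes these weights and uses level $\tau$. The \emph{set ladder rule} includes each $s<t$ independently with probability
\begin{equation}\label{eq:incl}
M\omega_{ts},\qquad M=\frac{\lambda_J}{(J+1)\epsilon^2},
\end{equation}
and applies the ordinary conformal order statistic. This is a probability because each of the $J+1$ components gives $s$ weight at most $\epsilon^2/\lambda_J$. For the symmetric class we use \emph{cube matching}, which is the ordinary order statistic of all earlier visits to the $\epsilon$-cube of $Z_t$.

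\subsection{Choice of parameters}\label{sec:param}

The number $\theta$ is the smaller root of $p\theta^2-(p+3)\theta+1=0$, and $0<\theta<1/3$. Define
\[
v_0=0,\quad v_1=1,\quad v_{n+1}=(p+2)v_n-pv_{n-1},\qquad V_n=\sum_{i=1}^nv_i .
\]
The sequence $v_n$ is increasing. Each class has two exponents:
\begin{equation}\label{eq:exponents}
\begin{aligned}
a_\sym&=2, & \zeta_\sym&=1,\\
a_\set&=\min_{J\ge1}\frac{1+2V_{J-1}}{v_J},\qquad & \zeta_\set&=\min_{J\ge1}\frac{1+2V_{J-1}}{V_J},\\
a_\wt&=1-p\theta=\frac{2\theta}{1-\theta}, & \zeta_\wt&=2\theta .
\end{aligned}
\end{equation}
Lemma~\ref{lem:ladder} shows that the minima are attained. For $\bullet\in\{\sym,\set,\wt\}$ we use the accuracy
\begin{equation}\label{eq:rate}
\epsilon_\bullet=\min\Bigl\{\bigl(c_q^{\zeta_\bullet}T\bigr)^{-1/(p+2)},\ T^{-1/(p+2+a_\bullet)}\Bigr\},
\end{equation}
where the first term is infinite if $c_q=0$.

If the second term attains the minimum in \eqref{eq:rate}, take $u_0=1/\epsilon_\bullet$, and for the set rule let $J$ attain $a_\set$. Otherwise take $u_0=c_q^{-(1-\theta)}$ for the weighted rule, and for the set rule let $J$ attain $\zeta_\set$ and take $u_0=c_q^{-v_J/V_J}$. The set ladder is $u_j=u_0^{v_{J-j}/v_J}$. The weighted ladder is $u_j=u_0^{\theta^j}$ for $j<J$ and $u_J=1$, where $J$ is the first $j\ge1$ with $u_0^{\theta^j}\le2$.

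\section{Theoretical Properties}\label{sec:theory}

Fix $d\ge1$, $\gamma\in(0,1]$, $L>0$ and $B\ge4$. Positive constants $c,C$ depend only on $\alpha,d,\gamma,L,B$. In particular they do not depend on $T$ or $c_q$.

\begin{assumption}[State--quantile relevance]\label{ass:rel}
There is a function $q:[0,1)^d\to[0,1]$ with $|q(z)-q(z')|\le L\|z-z'\|_\infty^\gamma$ such that $q_t^\star=q(Z_t)$ satisfies $F_t(q_t^\star)=\tau$ almost surely for every $t$.
\end{assumption}

This is the relevance condition of \citet{han} with zero state-information discrepancy. Proposition~\ref{prop:delta} allows a nonzero discrepancy.

\begin{assumption}[Regularity]\label{ass:reg}
Almost surely, each $F_t$ has a density $f_t\le B$, and
$|F_t(x)-\tau|\ge c_q|x-q_t^\star|$ for all $x\in[0,1]$.
\end{assumption}

The growth condition is vacuous when $c_q=0$. If it holds only for $|x-q_t^\star|\le\delta\le1$, then by monotonicity it holds globally with constant $c_q\delta$. Let $\mathcal P(c_q)$ be the class of all processes satisfying both assumptions. Their temporal dependence is otherwise unrestricted.

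\begin{theorem}[Minimax error of matching and weighting]\label{thm:main}
For every $T\ge3$, every $c_q\in[0,\ua]$ and each $\bullet\in\{\sym,\set,\wt\}$,
\[
\frac{c\,\epsilon_\bullet}{\log^2T}\ \le\ \inf_{\text{rules in }\bullet}\ \sup_{\mathcal P(c_q)}\mathcal E_T\ \le\ C\,\epsilon_\bullet\log^3T .
\]
The upper bounds are attained by cube matching, the set ladder rule and the weighted ladder rule, respectively. The lower bounds hold even if the supremum is restricted to independent pairs $(Z_t,R_t)$ with uniform states and conditional score densities between $c_q$ and $4$.
\end{theorem}

The first term in \eqref{eq:rate} is the usual nonparametric rate \citep{stone82} at an effective sample size $c_q^{\zeta_\bullet}T$. For comparison, suppose that the bound of \citet{han} applies with concentration error $k^{-1/2}$ and matching radius $(k/T)^{1/d}$. After optimizing $k$, it corresponds to effective sample size $c_q^2T$. That bound concerns a single target. For the time average with $p=1$, the sharp effective sample sizes of the three classes are $c_qT$, $c_q^{3/4}T$ and $c_q^{4-2\sqrt3}T$. The second term in \eqref{eq:rate} shows that the deterioration eventually stops, so that a polynomial rate survives at $c_q=0$.

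The ladder has the following explanation. Sampling noise can move an empirical quantile a long way if the reference scores have little mass near it. This is harmful when the target has mass in the interval crossed. Such mass cannot keep appearing in new places, because densities are bounded, so giving enough weight to recent scores controls the average error. Collecting enough recent scores requires a wide neighborhood, which is rung $1$. Its distant states bias the cutoff, but only over a range $w_1$. A narrower and heavier rung controls the error within that range, and its own bias is handled by the next rung. The sample size needed for accuracy $\epsilon$ is $\epsilon^{-p-2}$ times
\begin{equation}\label{eq:cost}
\cost(u)=\max_{1\le j\le J}\ n_j\,u_{j-1}\,u_j^{-p}.
\end{equation}
The lower bound shows that any weight vector which withstands a certain family of processes must contain a ladder. The exponents for sets and weights come from minimizing \eqref{eq:cost}.

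\begin{proposition}[Imperfect states]\label{prop:delta}
Let $T\ge3$ and $c_q\in[0,\ua]$. In Assumption~\ref{ass:rel}, replace $q_t^\star=q(Z_t)$ by $|q_t^\star-q(Z_t)|\le\Delta$, where still $F_t(q_t^\star)=\tau$, and keep Assumption~\ref{ass:reg}. The same three rules, which do not use $\Delta$, satisfy $\mathcal E_T\le C\epsilon_\bullet\log^3T+4B\Delta$.
\end{proposition}

The next statement shows that the losses in Theorem~\ref{thm:main} come from the form of the rules. It uses the familiar weighted-median update of probabilistic bisection and contextual search \citep{horstein,paesleme}, and serves only as a benchmark.

\begin{proposition}[Error feedback]\label{prop:feedback}
There is a rule that uses the states and past coverage indicators and satisfies $\sup_{\mathcal P(0)}\mathcal E_T\le CT^{-1/(p+2)}$.
\end{proposition}

\begin{corollary}[Strict separation]\label{cor:sep}
On $\mathcal P(0)$, the minimax exponents of symmetric, set and weighted rules, followed by the exponent achieved by error feedback, satisfy
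\[
\frac1{p+4}\ <\ \frac1{p+2+a_\set}\ <\ \theta\ <\ \frac1{p+2}
\]
for every $d\ge1$ and $\gamma\in(0,1]$.
\end{corollary}

The corollary follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:feedback}, Lemma~\ref{lem:ladder}(a) and the identity $p+2+a_\wt=1/\theta$. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Exponents of $1/T$ on $\mathcal P(0)$ for a Lipschitz quantile function.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Rules & $d=1$ & $d=2$ & $d=3$\\
\midrule
Symmetric matching & $1/5$ & $1/6$ & $1/7$\\
Reference sets & $1/4$ & $4/19\approx0.211$ & $22/123\approx0.179$\\
Weights & $2-\sqrt3\approx0.268$ & $(5-\sqrt{17})/4\approx0.219$ & $1-\sqrt{2/3}\approx0.184$\\
Error feedback & $1/3$ & $1/4$ & $1/5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For bounded states and scores with bounded densities, a H\"older state--quantile function is enough for time-averaged conditional coverage at a polynomial rate, with no assumption on dependence. When the density may be small near the quantile, however, state similarity alone does not identify the best calibration scores. The best rules also use time order, and weights are polynomially more effective than unweighted selection.

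These are worst-case statements, sharp up to logarithmic factors. The rules are tuned using $T,L,\gamma$ and $c_q$. The hard processes have exogenous states and score distributions whose shape drifts, so we claim no lower bound for a particular state construction or for identically distributed data. The lower bounds also do not cover weights or levels that are fitted to the scores, as in validation tuning or learned retrieval.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

Write $\ell=\log T\ge1$ and $\kappa=1/c_q\in[2,\infty]$. We drop the class subscript from $a$ and $\zeta$ when it is clear. Note that $p\ge1$, and that \eqref{eq:rate} gives
\begin{equation}\label{eq:balance}
T\epsilon_\bullet^{p+2}=\min\{\kappa^{\zeta},\epsilon_\bullet^{-a}\},\qquad T^{-1/(p+2)}\le\epsilon_\bullet\le1 .
\end{equation}

\subsection{Optimal ladders}

\begin{lemma}\label{lem:ladder}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
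\item The minima in \eqref{eq:exponents} are attained. Moreover, $0<a_\wt<a_\set\le1$ and $0<\zeta_\wt<\zeta_\set<1$.
\item For both sets and weights, every ladder has $\cost(u)\ge u_0^{a}$ and $\cost(u)\ge(u_0\lambda_J)^{\zeta}$.
\item With $\epsilon=\epsilon_\bullet$, the ladders of Section~\ref{sec:param} satisfy $\cost(u)\le2^pT\epsilon^{p+2}$, $\epsilon u_0\le C$ and $J\le C\log\log(9T)$. In addition, either $\epsilon u_0=1$ or $u_0\lambda_J\ge\kappa/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_j=\log u_j$, with $y_j=0$ for $j\ge J$, and $S_j=y_1+\dots+y_j$.

\emph{Part (b) for weights.} The logarithm of the $j$th term of \eqref{eq:cost} is $d_j=y_{j-1}-py_j+2S_{j-1}$. The same formula gives $d_j\le d_J$ for $j>J$. The number $r=p\theta\in(0,1)$ solves $r^2-(p+3)r+p=0$. In $\sum_{j\ge1}(1-r)r^{j-1}d_j$, the coefficient of $y_i$ for $i\ge1$ is
$r^{i-1}\{(1-r)r-p(1-r)+2r\}=0$. Hence
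\begin{equation}\label{eq:dual}
\log\cost(u)\ge\sum_{j\ge1}(1-r)r^{j-1}d_j=a_\wt y_0 .
\end{equation}
Also $\cost(u)\ge\lambda_J^2$. The second inequality in (b) follows because $1/\zeta_\wt=1/a_\wt+1/2$.

\emph{Part (b) for sets.} Now the logarithmic terms are $d_j'=y_{j-1}-py_j+S_{j-1}+S_{J-1}$. The case $u_0=1$ is trivial. Otherwise, by homogeneity, normalize by $y_0=1$ for the first inequality and by $y_0=1-S_{J-1}$ for the second. Consider the linear program that minimizes $z$ subject to $z\ge d_j'$ for $j\le J$ and $y_1,\dots,y_{J-1}\ge0$. Since $d_J'\ge0$, its feasible set lies in the nonnegative orthant of $\mathbb R^J$, and the minimum is attained at a vertex.

If $y_i=0$ at that vertex for some $1\le i<J$, truncate to depth $i$ and recompute $y_0$ from the normalization. None of $d_1',\dots,d_i'$ increases; under the second normalization, $d_1'=1-py_1$ is unchanged. Induction on $J$ handles this case. Otherwise all $J$ constraints $z\ge d_j'$ are active. The equations $d_j'=d_{j+1}'$ read $y_{j-1}=(p+2)y_j-py_{j+1}$, so $y_j=v_{J-j}y_{J-1}$ and
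\begin{equation}\label{eq:vertex}
z=(1+2V_{J-1})y_{J-1},\qquad y_0=v_Jy_{J-1},\qquad y_0+S_{J-1}=V_Jy_{J-1}.
\end{equation}
Thus $z$ is one of the ratios in \eqref{eq:exponents}, as required.

\emph{Part (a).} Let $r_-<r_+$ be the roots of $x^2-(p+2)x+p$. Then $0<r_-<1$ and $(r_+-1)(1-r_-)=1$, so $r_+>2$. Summing $v_n=r_+v_{n-1}+r_-^{n-1}$ gives
\[
V_J=r_+V_{J-1}+(r_+-1)(1-r_-^J),\qquad v_J=(r_+-1)(V_{J-1}+1-r_-^J).
\]
The two ratios in \eqref{eq:exponents} therefore converge to $2/(r_+-1)$ and $2/r_+$, and are strictly below these limits for large $J$. So the minima are attained. Taking $J=1$ and $J=2$ gives $a_\set\le1$ and $\zeta_\set\le3/(p+3)$.

For $J=1$ both ratios equal $1$, which exceeds $a_\wt$ and $\zeta_\wt$. For $J\ge2$ the ladder \eqref{eq:vertex} has $z\ge d_j$ for all $j$, strictly for $j=1$. The identity in \eqref{eq:dual} then gives $z>a_\wt y_0$. Together with $z\ge2S_{J-1}$, this gives $z>\zeta_\wt(y_0+S_{J-1})$.

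\emph{Part (c).} For the set ladder, \eqref{eq:vertex} and \eqref{eq:balance} give $\cost(u)=T\epsilon^{p+2}$, and $u_0\lambda_J=\kappa$ when $u_0$ is chosen from $c_q$. For the sequence $y_j=\theta^jy_0$, every $d_j$ equals $a_\wt y_0$. Rounding the last rung down to $1$ multiplies the last term by at most $2^p$, so $\cost(u)\le2^pu_0^{a}=2^pT\epsilon^{p+2}$. Also $u_0\lambda_J=u_0^{(1-\theta^J)/(1-\theta)}\ge u_0^{1/(1-\theta)}/4$, which is $\kappa/4$ when $u_0$ is chosen from $c_q$. For both ladders, (b) and \eqref{eq:balance} give $u_0^a\le2^p\epsilon^{-a}$. Hence $\epsilon u_0\le C$, and the bound on $J$ follows.
\end{proof}

\subsection{Concentration and a deterministic inequality}

\begin{lemma}\label{lem:conc}
Let $T^{-1/(p+2)}\le\epsilon\le1$. With probability at least $1-C/T$, for every dyadic cube at least as large as the $\epsilon$-cubes, every set $I$ of consecutive visits to it, and every $x\in[0,1]$,
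\[
\Bigl|\sum_{s\in I}\bigl(\one\{R_s\le x\}-F_s(x)\bigr)\Bigr|\le C\sqrt{|I|\ell}.
\]
\end{lemma}

\begin{proof}
Fix a cube, a range of $n$ visit numbers and $x\in\{0,1/T,\dots,1\}$. The event that $s$ is a visit whose number lies in this range belongs to $\mathcal F_{s-1}$, and it occurs at most $n$ times. By the Azuma--Hoeffding inequality, the sum exceeds $\sqrt{3n\ell}$ in absolute value with probability at most $2T^{-6}$. There are at most $C\epsilon^{-p}\le CT$ cubes, hence at most $CT^4$ choices in all. Monotonicity and $f_s\le B$ extend the bound to all $x$ at an additional cost of $B$.
\end{proof}

The next lemma converts control of reference scores into control of targets.

\begin{lemma}\label{lem:stair}
Let $\mathcal T$ be a set of visits to a cube $Q$ with $\hat q_t>q_t^\star$, and let $X=\bigcup_{t\in\mathcal T}(q_t^\star,\hat q_t]$. Let $\mathcal I$ be a family of sets of visits, with numbers $\beta_I\ge0$. Suppose that for each $t\in\mathcal T$ a subfamily $\mathcal I_t$ covers all but at most $m$ of the visits $s\le t$ to $Q$, and that
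\[
\sum_{s\in I}\bigl(F_s(\hat q_t)-\tau\bigr)_+\le\beta_I\qquad(I\in\mathcal I_t).
\]
Then $\sum_{t\in\mathcal T}(F_t(\hat q_t)-\tau)\le Bm|X|+\sum_{I\in\mathcal I}\beta_I$, where $|X|$ is Lebesgue measure.
\end{lemma}

\begin{proof}
Let $g_s(x)=f_s(x)\one\{x>q_s^\star\}$, so that $\int_0^yg_s=(F_s(y)-\tau)_+$. For $x\in X$, let $t(x)$ be the last $t\in\mathcal T$ with $\hat q_t\ge x$. The sum to be bounded is at most
\[
\int_X\ \sum_{s\le t(x),\,Z_s\in Q}g_s(x)\,dx
\le Bm|X|+\sum_{I\in\mathcal I}\int_{\{x\in X:\,I\in\mathcal I_{t(x)}\}}\sum_{s\in I}g_s(x)\,dx .
\]
For a given $I$, the last domain of integration is empty or lies below the largest $\hat q_t$ with $I\in\mathcal I_t$. That integral is therefore at most $\beta_I$.
\end{proof}

\subsection{Upper bounds}

We prove Proposition~\ref{prop:delta}. The upper bounds in Theorem~\ref{thm:main} are the case $\Delta=0$. Put $\epsilon=\epsilon_\bullet$ and $D_t=\hat q_t-q_t^\star$. Events of probability $C/T\le C\epsilon$ may be discarded, and scores are almost surely distinct. We treat targets with $D_t>0$. Those with $D_t<0$ are treated by reversing the score axis, since every estimate used below is two-sided.

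\paragraph{Ladder rules: counting.}
Since $w_j\le w_0\le C$, the number of $w_j$-cubes is $K_j\le Cw_j^{-p}$. Lemma~\ref{lem:ladder}(c) gives
\begin{equation}\label{eq:count}
K_jm_jw_{j-1}\le C\epsilon^{-p-1}\cost(u)\le CT\epsilon,\qquad m_J\le2\epsilon^{-2}\cost(u)\le CT\epsilon^p .
\end{equation}
In particular, the first $m_J$ targets contribute at most $CT\epsilon$ to the total error.

For $t>m_J$, let $\bar w_t$ be the larger of $\epsilon$ and the width of the core cube. We use a covering argument as in \citet{kp}. If the core cube has width $w>\epsilon$, then $t$ is among the first $m_J$ visits to the child cube containing $Z_t$. At most $Cm_Jw^{-p}$ targets have this property, and their widths sum to at most $Cm_J\epsilon^{1-p}\le CT\epsilon$. There are at most $C\ell$ possible widths, so $\sum_t\bar w_t\le C\ell T\epsilon$. Targets with $|D_t|\le2\bar w_t+4\Delta$ thus contribute at most $C\ell T\epsilon+4B\Delta T$.

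\paragraph{Ladder rules: the pooled quantile equation.}
We claim that, with probability at least $1-C/T$, for all $t>m_J$,
\begin{equation}\label{eq:pooled}
\Bigl|\sum_{s<t}\omega_{ts}\bigl(F_s(\hat q_t)-\tau\bigr)\Bigr|\le\Gamma\epsilon,\qquad \Gamma=CJ\ell^{3/2}\ge1 .
\end{equation}
There are at most $CJ\ell$ blocks, including the core. Since $m_j\ge\lambda_j^2/\epsilon^2$, Lemma~\ref{lem:conc} shows that replacing $F_s(\hat q_t)$ by $\one\{R_s\le\hat q_t\}$ changes the contribution of each by at most $C\epsilon\sqrt\ell$. For the weighted rule, the resulting sum is at most $\max_s\omega_{ts}\le(J+1)\epsilon$ in absolute value.

For the set rule, let $\xi_{ts}$ be the inclusion indicators. The order statistic satisfies $|\sum_s\xi_{ts}(\one\{R_s\le\hat q_t\}-\tau)|\le2$. Condition on the process, and apply Bernstein's inequality for each $t$ and each of the at most $T$ vectors $(\one\{R_s\le x\})_{s<t}$. With probability at least $1-1/T$, for all $t$ and $x$,
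\[
\Bigl|\sum_s\Bigl(\frac{\xi_{ts}}M-\omega_{ts}\Bigr)\bigl(\one\{R_s\le x\}-\tau\bigr)\Bigr|
\le C\Bigl(\frac{\ell}{M}\sum_s\omega_{ts}\Bigr)^{1/2}+\frac{C\ell}M\le CJ\ell\epsilon .
\]
The last step uses \eqref{eq:incl} and $\sum_s\omega_{ts}\le CJ\ell\lambda_J$. Since $2/M\le CJ\epsilon$, this proves \eqref{eq:pooled}.

\paragraph{Ladder rules: assigning targets to rungs.}
Suppose $D_t>2\bar w_t+4\Delta$. If $Z_s$ and $Z_t$ share a cube of width at most $w$, then
\begin{equation}\label{eq:disp}
\hat q_t-q_s^\star\ge D_t-2\Delta-w\ge D_t/2-w .
\end{equation}
Assign $t$ to the smallest $j\ge1$ with $D_t>2w_j$. It exists because $w_J=\epsilon\le\bar w_t$. By \eqref{eq:disp}, all terms of \eqref{eq:pooled} that come from the core or from rungs $i\ge j$ are nonnegative. A block on a rung $i<j$ contributes at least
$-B\lambda_iw_i=-B\lambda_{i+1}\epsilon\ge-B\lambda_j\epsilon$. Hence every block $I$ on rung $j$ of this target satisfies
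\begin{equation}\label{eq:block}
\sum_{s\in I}\bigl(F_s(\hat q_t)-\tau\bigr)_+\le\frac{|I|}{\lambda_j}\bigl(\Gamma\epsilon+CJ\ell\lambda_j\epsilon\bigr)\le C\Gamma\epsilon|I| .
\end{equation}

We also have $D_t\le8\Gamma w_{j-1}$. For $j\ge2$ this follows from the minimality of $j$. For $j=1$ and $\epsilon u_0=1$ it follows from $D_t\le1$. In the remaining case, $j=1$ and $u_0\lambda_J\ge\kappa/4$. All terms of \eqref{eq:pooled} are then nonnegative, and the first inequality in \eqref{eq:disp} gives $\hat q_t-q_s^\star\ge D_t/2$ on the core. Assumption~\ref{ass:reg} yields $\lambda_JD_t/(2\kappa)\le\Gamma\epsilon$, which proves the bound.

Fix $j$ and a $w_j$-cube $Q$ with $n_Q$ visits, and let $\mathcal T$ be its visits assigned to rung $j$. Fix $z\in Q$. Each interval $(q_t^\star,\hat q_t]$, $t\in\mathcal T$, lies within $D_t+\Delta+w_j\le2D_t$ of $q(z)$, so $|X|\le C\Gamma w_{j-1}$. The blocks are aligned dyadic unions of groups, so each visit lies in at most $C\ell$ distinct blocks over the whole run. Lemma~\ref{lem:stair} and \eqref{eq:block} give
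\[
\sum_{t\in\mathcal T}\bigl(F_t(\hat q_t)-\tau\bigr)\le C\Gamma\,(m_jw_{j-1}+\ell\epsilon n_Q).
\]
Sum over $Q$ and $j$ and use \eqref{eq:count}. The total is at most $CJ^2\ell^{5/2}T\epsilon\le C\ell^3T\epsilon$, as required.

\paragraph{Cube matching.}
Targets with $|D_t|\le2\epsilon+4\Delta$ have error at most $2B\epsilon+4B\Delta$. Fix an $\epsilon$-cube $Q$ and a power of two $n<n_Q$. Let $\mathcal T$ be the visits numbered $n+1,\dots,2n$ with $D_t>2\epsilon+4\Delta$. For $t\in\mathcal T$, every earlier visit has $\hat q_t-q_s^\star\ge D_t/2$. Lemma~\ref{lem:conc} and the definition of the order statistic give
\[
\frac{nD_t}{2\kappa}\le\sum_{s<t,\,Z_s\in Q}\bigl(F_s(\hat q_t)-\tau\bigr)_+\le C\sqrt{n\ell}.
\]
As before, this implies $|X|\le C\sqrt\ell\,W$, where $W=\min\{1,\kappa/\sqrt n\}$. Apply Lemma~\ref{lem:stair} with $m=\lceil n^{3/4}W^{-1/2}\rceil$ and $\beta_I=C\sqrt{n\ell}$. Take for $\mathcal I$ the initial segments of visits whose lengths are positive multiples of $m$ and at most $2n$. The error on $\mathcal T$ is at most
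\[
C\sqrt\ell\,(mW+n^{3/2}/m)\le C\sqrt\ell\,\min\{n^{3/4},\sqrt{\kappa n}\}.
\]
Sum over $n$, add the first visit, and use concavity to sum over the $K\le C\epsilon^{-p}$ cubes. The result is at most $C\sqrt\ell\,T\min\{(K/T)^{1/4},(\kappa K/T)^{1/2}\}$. By \eqref{eq:balance} this is at most $C\sqrt\ell\,T\epsilon$. \qed

\subsection{A family of hard processes}

From now on the states are independent and uniform, and $\epsilon>0$ is a free parameter. Put $K_0=1+2^{d+5}/\ua$. Call an integer $u\ge1$ \emph{admissible} if $K_0u\epsilon\le1/8$, and let
\[
\rho(u)=4(K_0u\epsilon/L)^{1/\gamma}.
\]
A \emph{schedule} is a map $\phi:\{1,\dots,T\}\to\{1,\dots,u\}$. For a weighted rule and a target $t\ge2$, define
\[
\nu^2=\sum_{s<t}\pi_{ts}^2,\qquad
\Lambda(u)=\sum_{s<t}\pi_{ts}\one\{\|Z_s-Z_t\|_\infty>\rho(u)\},\qquad
H=\sum_{s<t}\pi_{ts}\one\{\phi(s)\ge\phi(t)\}.
\]
Say that $t$ \emph{resists} $(u,\phi)$ if
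\begin{equation}\label{eq:resist}
H+c_qu>b\nu/\epsilon+4u\Lambda(u),
\end{equation}
where $b=b(\alpha)>0$ is specified in the next proof. This event depends only on the states and the seed.

\begin{lemma}\label{lem:attack}
For every weighted rule, admissible $u$ and schedule $\phi$, there is a process in $\mathcal P(c_q)$, with independent pairs, uniform states and densities in $[c_q,4]$, for which
\[
\mathcal E_T\ge\frac{c\epsilon}{T}\sum_{t=2}^T\Pr\{t\text{ does not resist }(u,\phi)\}.
\]
\end{lemma}

\begin{proof}
We draw the process at random and bound the average risk. Tile $\mathbb R^d$ by cubes of side $\rho(u)$ with a uniform random shift. Mark each cube independently with probability $1/2$, and let $O$ be the union of the interiors of the marked cubes. Put
\[
\psi(z)=\min\{K_0u\epsilon,\ L\operatorname{dist}_\infty(z,O^c)^\gamma\},\qquad q=\tfrac12+\psi,\qquad q_s=q(Z_s).
\]
Then $q$ is H\"older with constants $L,\gamma$ and takes values in $[1/2,5/8]$. Let $U_s$ be the distribution function of the uniform law on
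$q_s+[(u-\phi(s))\epsilon,\,(u-\phi(s)+1)\epsilon]\subset[1/2,3/4]$. Given the states, let the scores be independent with
\[
F_s(x)=\tau-\ua\,(q_s-x)_++c_q(x-q_s)_++\epsilon U_s(x),\qquad \tfrac14\le x\le\tfrac34,
\]
extended linearly to $F_s(0)=0$ and $F_s(1)=1$. Since $\epsilon\le\ua/4$, we have $\ua/2\le F_s\le1-\ua/2$ on $[1/4,3/4]$. It follows that the densities lie in $[c_q,4]$. Also $F_s(q_s)=\tau$, so the process belongs to $\mathcal P(c_q)$.

Condition on the states and the seed, and suppose that $t$ does not resist. If $\|Z_s-Z_t\|_\infty>\rho(u)$, the two states lie in different tiles. With probability $2^{-d-2}$, the tile of $Z_t$ is unmarked and $Z_s$ lies in a marked tile at distance at least $\rho(u)/4$ from its boundary. In that case $\psi(Z_t)=0$ and $\psi(Z_s)=K_0u\epsilon$. A variable in $[0,\Lambda]$ with mean at least $2\delta\Lambda$ is at least $\delta\Lambda$ with probability at least $\delta$. Thus, with probability at least $2^{-d-3}$,
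\[
\psi(Z_t)=0\quad\text{and}\quad\sum_s\pi_{ts}\one\{\psi(Z_s)=K_0u\epsilon\}\ge2^{-d-3}\Lambda(u).
\]
This also holds when $\Lambda(u)=0$, since $\psi(Z_t)=0$ has probability at least $1/2$.

Fix such a $\psi$ and let $x=1/2+(u-\phi(t)+1)\epsilon$. Then $F_t(x)\ge\tau+\epsilon$, and $U_s(x)=0$ whenever $\phi(s)<\phi(t)$. Consequently,
\[
\sum_s\pi_{ts}F_s(x)-\tau\le\epsilon H+c_qu\epsilon-\ua(K_0-1)u\epsilon\,2^{-d-3}\Lambda(u)
=\epsilon\{H+c_qu-4u\Lambda(u)\}\le b\nu .
\]
The centered sum $Y=\sum_s\pi_{ts}(\one\{R_s\le x\}-F_s(x))$ has $\ua\nu^2/4\le\E Y^2\le\nu^2$ and $\E Y^4\le3\nu^4$. By H\"older's inequality, its negative part satisfies
$2\E Y_-=\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$. The Paley--Zygmund inequality then gives $\Pr(Y<-b\nu)\ge b$ for some $b=b(\alpha)>0$. We use this $b$ in \eqref{eq:resist}. With probability at least $b$, therefore,
\[
\sum_s\pi_{ts}\one\{R_s\le x\}<\tau .
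\]
If $\tau_t\ge\tau$, this forces $\hat q_t>x$ and an error of at least $\epsilon$.

For targets with $\tau_t<\tau$, build scores $R_s'$ as above with $\alpha$ in place of $\tau$, and set $R_s=1-R_s'$. This process also belongs to $\mathcal P(c_q)$. The event $\sum_s\pi_{ts}\one\{R_s'\le x\}<\alpha$ now forces $\hat q_t\le1-x$ and $F_t(\hat q_t)\le\tau-\epsilon$. Choosing between the two constructions by a fair coin completes the proof.
\end{proof}

\subsection{Lower bounds}

Let $\mathcal U$ be the set of admissible powers of two. We always take $\epsilon$ small enough that $1\in\mathcal U$. For $u\in\mathcal U$ use the schedule $\phi_u(s)=\lceil us/T\rceil$, and write $H(u)$ for the corresponding $H$. Let $N(u,u')$ count the $s<t$ with $\phi_u(s)=\phi_u(t)$ and $\|Z_s-Z_t\|_\infty\le\rho(u')$. Then
\begin{equation}\label{eq:EN}
\E N(u,u')\le(T/u)(2\rho(u'))^d\le CT(\epsilon u')^p/u .
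\end{equation}
If $t$ resists $(1,\phi_1)$, then $\Lambda(1)<1/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bulk}
\nu^2N(1,1)\ge1/4 .
\end{equation}

\paragraph{Set rules and weighted rules.}
Put $A=|\mathcal U|^2T\epsilon^{p+2}$. By Markov's inequality and a union bound, for each $t\ge2$ the event
\begin{equation}\label{eq:good}
N(u,u')\le CA\epsilon^{-2}(u')^p/u\qquad\text{for all }u,u'\in\mathcal U
\end{equation}
has probability at least $1/2$. We claim that if \eqref{eq:good} holds and $t$ resists $(u,\phi_u)$ for all $u\in\mathcal U$, then
\begin{equation}\label{eq:claim}
A\ge c\min\{\kappa^\zeta,\epsilon^{-a}\}.
\end{equation}

Let $G=2\epsilon/(b\nu)$. By \eqref{eq:bulk} and \eqref{eq:good}, $A\ge cG^2$. This proves \eqref{eq:claim} if $G>\kappa$. Otherwise let $u_0$ be the largest element of $\mathcal U$ that is at most $\kappa/G$. By maximality,
\begin{equation}\label{eq:top}
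u_0\ge c/\epsilon\qquad\text{or}\qquad u_0G\ge\kappa/2 .
\end{equation}
For $u\in\mathcal U$ with $u\le u_0$ we have $c_qu\le1/G$, so \eqref{eq:resist} implies
\begin{equation}\label{eq:res2}
H(u)>1/G+4u\Lambda(u).
\end{equation}

We now extract a ladder from the weights. Given $u_{j-1}$, put $h_j=H(u_{j-1})$, and let $u_j'$ be the smallest element of $\mathcal U$ with $\Lambda(u_j')\le h_j/2$. By \eqref{eq:res2} it exists and $u_j'\le u_{j-1}$. If $u_j'=1$, stop with $J=j$ and $u_J=1$. Otherwise put $u_j=u_j'/2$. In this case $\Lambda(u_j)>h_j/2$, and \eqref{eq:res2} gives $h_{j+1}\ge u_jh_j$. The construction stops because the scale is at least halved at each continuing step. Since $h_1\ge1/G$ and $h_J\le1$, we obtain
\[
h_j\ge\lambda_j/G\quad(1\le j\le J),\qquad G\ge\lambda_J .
\]
Weight at least $h_j-\Lambda(u_j')\ge h_j/2$ is carried by the indices counted in $N_j=N(u_{j-1},u_j')$. By \eqref{eq:good} and $u_j'\le2u_j$,
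\[
\nu^2N_j\le CA\,G^{-2}u_j^p/u_{j-1}.
\]

For a weighted rule, Cauchy--Schwarz gives $h_j^2/4\le\nu^2N_j$. Hence $\lambda_j^2u_{j-1}u_j^{-p}\le CA$ for all $j$, and Lemma~\ref{lem:ladder}(b) gives $A\ge cu_0^a$. Together with $A\ge cG^2$ and $1/\zeta=1/a+1/2$, this gives $A\ge c(u_0G)^\zeta$.

For a set rule, every nonzero weight equals $\nu^2$, so $h_j/2\le\nu^2N_j$. Hence $\lambda_jG\,u_{j-1}u_j^{-p}\le CA$ for all $j$. Replace the top $u_0$ of the ladder by $u_0G/\lambda_J\ge u_0$. The numbers $\lambda_j$ do not change, and the new ladder has set cost at most $CA$. Lemma~\ref{lem:ladder}(b) again gives $A\ge cu_0^a$ and $A\ge c(u_0G)^\zeta$. In both cases \eqref{eq:top} proves \eqref{eq:claim}.

Finally take $\epsilon=c_0\epsilon_\bullet/\ell$ with $c_0\le1/(8K_0)$. Then $|\mathcal U|\le\log_2(1/\epsilon)\le C\ell\log(1/c_0)$. Since $p+2\ge3$, equation \eqref{eq:balance} gives
\[
A\le Cc_0^3\log^2(1/c_0)\min\{\kappa^\zeta,\epsilon^{-a}\}.
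\]
For a small enough constant $c_0$ this contradicts \eqref{eq:claim}. So each $t\ge2$ fails to resist some $(u,\phi_u)$ with probability at least $1/2$. For one of the at most $C\ell$ values of $u$, the average probability of not resisting is then at least $c/\ell$. Lemma~\ref{lem:attack} gives a process with $\mathcal E_T\ge c\epsilon_\bullet/\ell^2$.

\paragraph{Symmetric rules.}
Take $\epsilon=c_0\epsilon_\sym$ with $c_0\le1/(8K_0)$, and put
$u=\lfloor\min\{\sqrt\kappa,1/(8K_0\epsilon)\}\rfloor\ge1$. For window length $n$, cut time into periods of length $P=\min\{2n,T\}$. Let $\phi(s)=\lceil us'/P\rceil$, where $s'\in\{1,\dots,P\}$ is the position of $s$ in its period.

At least $T/4$ targets have at least $P/2$ predecessors in their period. The pool of such a target lies in its period and has at least $P/2$ elements. At most $P/u$ of them have $\phi(s)\ge\phi(t)$. By symmetry all pool elements have the same expected weight, so $\E H\le2/u$. By Markov's inequality and \eqref{eq:EN}, with probability at least $1/2$ we have both $H\le8/u$ and $N(1,1)\le CT\epsilon^p$.

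On this event, suppose that $t$ resists both $(u,\phi)$ and $(1,\phi_1)$. Then $b\nu/\epsilon<8/u+c_qu\le9/u$, and \eqref{eq:bulk} gives
\[
T\epsilon^{p+2}\ge cu^2\ge c\min\{\kappa,\epsilon^{-2}\}.
\]
This contradicts \eqref{eq:balance} for small $c_0$. Lemma~\ref{lem:attack}, applied to one of the two schedules, gives $\mathcal E_T\ge c\epsilon_\sym$. The proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{The error-feedback benchmark}

Let $\epsilon=T^{-1/(p+2)}$ and $\eta=\epsilon/2$. The functions allowed in Assumption~\ref{ass:rel} have a supremum-norm $\epsilon$-net $q_1,\dots,q_N$ with $\log N\le C\epsilon^{-p}$ \citep{kt}. Start with weights $W_{1i}=1$. Let $\hat q_t$ be a median of the values $q_i(Z_t)$ under the weights $W_{ti}$. Put $g_{ti}=\operatorname{sign}(\hat q_t-q_i(Z_t))$ when this difference is nonzero. Because $\hat q_t$ is a median, the remaining $g_{ti}$ can be chosen in $[-1,1]$ so that $\sum_iW_{ti}g_{ti}=0$. With $I_t=\one\{R_t\le\hat q_t\}-\tau$, update
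\[
W_{t+1,i}=W_{ti}(1+\eta g_{ti}I_t).
\]
The total weight stays equal to $N$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every $i$ satisfies
\[
\sum_tg_{ti}I_t\le\eta^{-1}\log N+\eta T\le CT\epsilon .
\]
Choose $i$ with $\|q_i-q\|_\infty\le\epsilon$. By monotonicity, $g_{ti}\{F_t(\hat q_t)-F_t(q_i(Z_t))\}=|F_t(\hat q_t)-F_t(q_i(Z_t))|$. Also $|F_t(q_i(Z_t))-\tau|\le B\epsilon$. Therefore
\[
\E[g_{ti}I_t\mid\mathcal F_{t-1}]\ge|F_t(\hat q_t)-\tau|-2B\epsilon .
\]
Summing over $t$ and taking expectations proves Proposition~\ref{prop:feedback}. \qed

\end{document}
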